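\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\w}{\mathbf{w}}

\title{Stability and Sharper Risk Bounds:\\ A Short Proof by Averaging over Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Li, Yi and Liu (2024) proved a dimension-free high-probability bound on the gradient generalization gap of a stable algorithm, and deduced excess risk bounds of order up to $\log^2(n)/n^2$. We give a short proof of both results. The dependent part of the leave-one-out gap is exactly an average, over orderings of the sample, of iterated martingales. One elementary martingale inequality, applied twice, then bounds all of its moments. The argument also lowers the factor $\log n$ in their generalization bound to $\sqrt{\log n}$.
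\end{abstract}

\section{Introduction}

A learning algorithm is stable when no single training example has much influence on its output. It is easy to show that such an algorithm generalizes in expectation \cite{BE}. Sharp high-probability bounds are harder, because every term of the empirical average depends on the whole sample through the trained model.

Zhu, Li, Yi and Liu \cite{ZLYL} obtained such a bound for gradients. Their main theorem \cite[Theorem~2]{ZLYL} controls the distance between the population and empirical gradients. Its sampling term involves the second moment of the gradient at the trained model in place of the Lipschitz constant. Under the Polyak--\L{}ojasiewicz (PL) condition this yields an excess risk bound \cite[Theorem~3]{ZLYL} that can be as small as $\tilde O(1/n^2)$.

The difficulty lies in a moment bound for a sum of dependent random vectors. The proofs known to us use either a decomposition over dyadic scales \cite{BKZ,FL,ZLYL} or a weak-type estimate followed by interpolation \cite{NN2}. This suggests a question:

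\emph{Can the dependent sum be estimated directly as a martingale?}

It can, once we average over the order in which the examples are revealed. For a given order, record how revealing the $k$-th example changes the expected centered gradient at each later example, and give each such change the weight $1/(n-k)$. The resulting double sum is a martingale in each of its two indices. Its average over all orders telescopes to the quantity we need. Our contributions are the following, and Table~\ref{tab} compares the methods.

\begin{itemize}
\item We prove the main theorem of \cite{ZLYL} under its original hypotheses, including randomized algorithms, with constants no larger and with $\sqrt{\log n}$ in place of $\log n$. The moment bound for the dependent sum is proved from scratch. The only results quoted are the classical inequalities of Bernstein and McDiarmid for independent variables.
\item We deduce the excess risk theorem of \cite{ZLYL} in a few more lines, with $\log n$ in place of $\log^2 n$.
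\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Proofs of the moment bound for the dependent sum. The last column is the factor that multiplies $\beta\log(1/\delta)$ in the generalization bound, where $\beta$ is the stability parameter.}
\label{tab}
\medskip
\begin{tabular}{llp{8.2cm}c}
\toprule
Reference & Values & Ingredients & Factor\\
\midrule
\cite{FL,ZLYL} & Hilbert & Dyadic partitions as in \cite{BKZ}; vector McDiarmid inequality; Marcinkiewicz--Zygmund via Khintchine--Kahane & $\log n$\\[2pt]
\cite{NN1} & real & Counting fixed points of a random map on the cube; exponential moments; transfer to product spaces & $1$\\[2pt]
\cite{NN2} & Hilbert & Hoeffding decomposition; duality; weak type $(1,1)$ via a convex minimization problem; Marcinkiewicz interpolation & $1$\\[2pt]
This work & Hilbert & One averaging identity; one martingale inequality & $\sqrt{\log n}$\\
\bottomrule
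\end{tabular}
\end{table}

\paragraph{Notations.}
The sample $S=(z_1,\dots,z_n)$ and a test point $Z$ are drawn i.i.d.\ from a distribution $\rho$ on $\cZ$. For a loss $f(\w;z)$ with parameter $\w\in\cW\subset\R^d$, put
\[
F(\w)=\E_Z f(\w;Z),\qquad F_S(\w)=\frac1n\sum_{i=1}^n f(\w;z_i),\qquad F^*=\min_{\w\in\cW}F(\w).
\]
As in \cite{ZLYL}, $\nabla F(\w)=\E_Z\nabla f(\w;Z)$. An algorithm returns $A(S)\in\cW$. It may use a random seed, drawn independently of the data from a standard probability space, and $\E_A$ is the expectation over that seed. All maps are jointly measurable. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for the norm of a real separable Hilbert space $\cH$, and $\|X\|_{L_p}=(\E\|X\|^p)^{1/p}$. Finally, $[n]=\{1,\dots,n\}$, and $\lesssim$ hides a universal constant.

\section{Related Work}

Uniform stability and its first high-probability bound are due to Bousquet and Elisseeff \cite{BE}. Feldman and Vondr\'ak \cite{FV} obtained nearly optimal rates. Bousquet, Klochkov and Zhivotovskiy \cite{BKZ} sharpened these by passing to a leave-one-out sum and combining two moment inequalities on every block of a dyadic hierarchy. Klochkov and Zhivotovskiy \cite{KZ} split off an independent sum and treated it by Bernstein's inequality, which gives fast rates. Stability in gradients comes from Lei \cite{Lei} and from Fan and Lei \cite{FL}, who carried the dyadic argument over to Hilbert spaces. The proof in \cite{ZLYL} joins these ideas with concentration for weakly self-bounded functions.

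The closest recent work is by Nguyen-Cung and Nguyen. They removed the factor $\log n$ altogether, first for real-valued sums \cite{NN1} and then in Hilbert spaces \cite{NN2}. The second paper contains logarithm-free versions of both theorems below, up to universal constants. We do not recover that refinement. Our aim is a simpler proof of the results of \cite{ZLYL}.

We keep the leave-one-out step of \cite{BKZ} and the splitting of \cite{KZ}. Absorbing the seed into the Hilbert space, and bounding the gradient noise by an affine function of the excess risk, both appear in \cite{NN2}. Averaging over permutations and then using convexity goes back to Hoeffding's treatment of $U$-statistics \cite{Hoe}. What is new here, to our knowledge, is the identity \eqref{eq:identity} and the resulting proof of Lemma~\ref{lem:key}.

\section{Stability and Generalization}\label{sec:main}

We first state the bound for gradients, which needs neither smoothness nor convexity, and then its consequence for the excess risk. Complete proofs are in Appendix~\ref{app:proofs}.

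\begin{definition}
A function is \emph{$\gamma$-smooth} if its gradient is $\gamma$-Lipschitz. The risk $F$ satisfies the \emph{PL condition} with parameter $\mu>0$ if $2\mu(F(\w)-F^*)\le\|\nabla F(\w)\|_2^2$ for all $\w\in\cW$. As in \cite{ZLYL}, the assumption that $f$ is \emph{$M$-Lipschitz} is used in the form $\|\nabla f(\w;z)\|_2\le M$ for all $\w\in\cW$ and $z\in\cZ$.
\end{definition}

\subsection{Generalization Bounds in Gradients}\label{sec:grad}

\begin{definition}[Uniform stability in gradients \cite{Lei,ZLYL}]
An algorithm $A$ is \emph{$\beta$-uniformly-stable in gradients} if, for all samples $S,S'$ that differ in one example and all $z\in\cZ$,
\[
\E_A\|\nabla f(A(S);z)-\nabla f(A(S');z)\|_2^2\le\beta^2 .
\]
\end{definition}

\begin{theorem}\label{thm:grad}
Let $f$ be $M$-Lipschitz and let $A$ be $\beta$-uniformly-stable in gradients. Fix $\delta\in(0,1)$, and put $L=\log(6/\delta)$ and $V(S)=\E_{Z,A}\|\nabla f(A(S);Z)\|_2^2$. With probability at least $1-\delta$ over $S$,
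\begin{equation}\label{eq:main}
\Big(\E_A\|\nabla F(A(S))-\nabla F_S(A(S))\|_2^2\Big)^{1/2}
\le\sqrt{\frac{2V(S)L}{n}}+\frac{ML}{n}+10\,\beta L\sqrt{\log_2 n}.
\end{equation}
\end{theorem}

\begin{remark}
Under the same hypotheses, \cite[Theorem~2]{ZLYL} bounds $\E_A\|\nabla F(A(S))-\nabla F_S(A(S))\|_2$ by
\[
\sqrt{\frac{4V(S)L}{n}}+\frac{ML}{n}+16\cdot2^{3/4}\sqrt e\,\beta\lceil\log_2n\rceil\log(3e/\delta)
\]
plus two further nonnegative terms. Their left side is at most ours by Jensen's inequality, and each of these three terms is at least the corresponding term of \eqref{eq:main}. So Theorem~\ref{thm:grad} implies their theorem, with its explicit constants, for every $n$ and $\delta$.

It also implies \cite[Theorem~1]{ZLYL}. Indeed, $V(S)\le M^2$ and the gap never exceeds $2M$, so the first two terms of \eqref{eq:main} may be replaced by $(1+\sqrt2)M\sqrt{L/n}$. It remains to use $L\le2\log(e/\delta)$.
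\end{remark}

\begin{remark}
The idea of the proof is to interpolate. Let $a_k$ be the average gap at a held-out example when $k$ training examples are kept and the others are integrated out. Then $a_0$ is a mean of independent vectors, and $a_{n-1}$ is within $2\beta$ of the true gap. In a uniformly random ordering, each of the $n-k$ examples after position $k$ gives an unbiased estimate of $a_k-a_{k-1}$. We average these estimates and sum over $k$. The martingale structure lets us add the squares of the weights, and $\sum_{k<n}(n-k)\cdot(n-k)^{-2}\le\log_2n$.
\end{remark}

\subsection{Excess Risk Bounds}\label{sec:risk}

\begin{theorem}\label{thm:risk}
In the setting of Theorem~\ref{thm:grad}, suppose that each $f(\cdot;z)$ is nonnegative and $\gamma$-smooth on $\R^d$, and that $F$ satisfies the PL condition with parameter $\mu$. If $n\ge L\min\{32\gamma^2/\mu^2,\,16\gamma/\mu\}$, then with probability at least $1-\delta$,
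\[
\E_AF(A(S))-F^*\le\frac8\mu\left(\E_A\|\nabla F_S(A(S))\|_2^2+\frac{8\gamma F^*L}{n}+\frac{M^2L^2}{n^2}+100\,\beta^2L^2\log_2n\right).
\]
\end{theorem}

\begin{remark}
This gives \cite[Theorem~3]{ZLYL}, which assumes $n\ge32\gamma^2L/\mu^2$ and has $\log^2n$ in the last term. That statement abbreviates the $\log(6/\delta)$ of its proof to $\log(1/\delta)$; the two are within a factor $4$ for $\delta\le1/2$. We have made explicit that nonnegativity and smoothness hold on $\R^d$. This is the setting of the self-bounding inequality \cite{SST}, on which both proofs rely. Remark~\ref{rem:domain} discusses other domains.
\end{remark}

\section{Application}

In \cite{ZLYL}, rates for empirical risk minimization, projected gradient descent and stochastic gradient descent come from inserting stability and optimization estimates into the excess risk theorem. Theorem~\ref{thm:risk} accepts the same inputs. We do not revisit those estimates, but give one complete example.

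Let each $f(\cdot;z)$ be nonnegative, $\gamma$-smooth and $\mu$-strongly convex on $\R^d$. Suppose that $f$ is $M$-Lipschitz on a set $\cW$ that contains the minimizer $A(S)$ of every $F_S$. Strong convexity gives the PL condition, and for samples that differ in one example it gives
\[
\mu\|A(S)-A(S')\|_2\le\|\nabla F_S(A(S'))\|_2=\|(\nabla F_S-\nabla F_{S'})(A(S'))\|_2\le 2M/n .
\]
So we may take $\beta=2M\gamma/(\mu n)$. For $n\ge16\gamma L/\mu$, Theorem~\ref{thm:risk} shows that with probability at least $1-\delta$,
\[
F(A(S))-F^*\lesssim\frac{\gamma F^*L}{\mu n}+\frac{M^2\gamma^2L^2\log n}{\mu^3n^2}.
\]
When $F^*=O(1/n)$ and the other parameters are fixed, this is $O(\log(n)/n^2)$ in every dimension.

\section{Conclusion}

Averaging over orderings turns the dependent part of the generalization gap into an iterated martingale. This gives a short proof of the gradient and excess risk bounds of \cite{ZLYL}, and improves their logarithmic factors. We do not know whether an equally short argument reaches the logarithm-free bound of \cite{NN2}.

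\appendix

\section{Standard Lemmata}

The first lemma expresses the $2$-smoothness of $L_p$; see \cite{Pin,Rio}. It is the only tool needed for the dependent sum, so we include its usual proof.

\begin{lemma}\label{lem:mart}
If $Y_1,\dots,Y_m$ are bounded $\cH$-valued martingale differences and $p\ge2$, then
\[
\Big\|\sum_tY_t\Big\|_{L_p}^2\le(p-1)\sum_t\|Y_t\|_{L_p}^2 .
\]
\end{lemma}

\begin{proof}
By induction it suffices to show $\|X+Y\|_{L_p}^2\le\|X\|_{L_p}^2+(p-1)\|Y\|_{L_p}^2$ for bounded $X,Y$ with $\E[Y\mid X]=0$ and $\|X\|_{L_p}>0$. The convex function $\psi(s)=\E\|X+sY\|^p$ has $\psi'(0)=0$, so it is positive. By H\"older's inequality,
\[
\psi''(s)\le p(p-1)\E\big[\|X+sY\|^{p-2}\|Y\|^2\big]\le p(p-1)\psi(s)^{1-2/p}\|Y\|_{L_p}^2 .
\]
Since $2/p\le1$, we get $(\psi^{2/p})''\le\frac2p\psi^{2/p-1}\psi''\le2(p-1)\|Y\|_{L_p}^2$. Integrate twice from $0$ to $1$.
\end{proof}

\begin{lemma}[Bernstein's inequality in Hilbert space \cite{Pin}]\label{lem:bern}
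Let $X_1,\dots,X_n$ be independent centered vectors in $\cH$ with $\|X_i\|\le B$ and $\E\|X_i\|^2\le\sigma^2$. For $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big\|\frac1n\sum_iX_i\Big\|\le\sigma\sqrt{\frac{2x}n}+\frac{Bx}{3n}.
\]
\end{lemma}

In \cite[Theorem~3.4]{Pin} this appears in Bennett's form, $\Pr(\|\sum_iX_i\|\ge r)\le2\exp\big(-\frac{n\sigma^2}{B^2}h(\frac{Br}{n\sigma^2})\big)$ with $h(u)=(1+u)\log(1+u)-u$. The form above is the standard inversion $h(\sqrt{2y}+y/3)\ge y$; see \cite[Chapter~2]{BLM}.

\begin{lemma}[McDiarmid's inequality \cite{McD}]\label{lem:mcd}
Suppose that replacing one example changes the real function $u(S)$ by at most $\beta$. For $x>0$, with probability at least $1-e^{-x}$, we have $\E u(S)\le u(S)+\beta\sqrt{nx/2}$.
\end{lemma}

\section{Proofs of Section \ref{sec:main}}\label{app:proofs}

\subsection{A Moment Bound by Averaging over Orderings}

\begin{lemma}\label{lem:key}
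Let $n\ge2$, and let $\phi:\cZ^n\times\cZ\to\cH$ be bounded, with $\E_Z\phi(s,Z)=0$ for every $s$. Suppose that, for every $z$, replacing one coordinate of $s$ changes $\phi(s,z)$ by at most $b$ in norm. Put $\phi_\emptyset(z)=\E_S\phi(S,z)$. Then for $p\ge2$,
\[
\Big\|\frac1n\sum_{i=1}^n\big(\phi(S,z_i)-\phi_\emptyset(z_i)\big)\Big\|_{L_p}\le p\,b\sqrt{\log_2n}.
\]
\end{lemma}

\begin{proof}
For $I\subset[n]$ and a fixed $z$, let $\phi_I(z)$ be $\phi(S,z)$ with the examples $z_j$, $j\notin I$, integrated out. It is a function of $z$ and $(z_j)_{j\in I}$, and the hypotheses give:
\begin{itemize}
\item[(a)] $\phi_I(z)$ has mean zero in $z$;
\item[(b)] for $j\in I$ and every $z$, the difference $\phi_I(z)-\phi_{I\setminus\{j\}}(z)$ has mean zero in $z_j$ and norm at most $b$.
\end{itemize}
For $0\le k<n$, let $a_k$ be the average of $\phi_I(z_i)$ over all pairs $(I,i)$ with $|I|=k$ and $i\notin I$. Then $a_0=\frac1n\sum_i\phi_\emptyset(z_i)$. By (b) with $I=[n]$, the vector $a_{n-1}$ is within $b$ of $\frac1n\sum_i\phi(S,z_i)$. As $\log_2n\ge1$, it suffices to prove $\|a_{n-1}-a_0\|_{L_p}\le(p-1)b\sqrt{\log_2n}$.

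\emph{The identity.} For a permutation $\pi$ of $[n]$, write $\pi[k]=\{\pi(1),\dots,\pi(k)\}$ and
\[
d^\pi_{kt}=\phi_{\pi[k]}(z_{\pi(t)})-\phi_{\pi[k-1]}(z_{\pi(t)}),\qquad 1\le k<t\le n .
\]
Fix $S$ and take $\pi$ uniformly at random. For each $j<t$, the pair $(\pi[j],\pi(t))$ is uniform among the pairs that define $a_j$. Hence $\E_\pi d^\pi_{kt}=a_k-a_{k-1}$ for each of the $n-k$ indices $t>k$, and telescoping gives
\begin{equation}\label{eq:identity}
a_{n-1}-a_0=\E_\pi\sum_{t=2}^nY^\pi_t,\qquad\text{where}\quad Y^\pi_t=\sum_{k=1}^{t-1}\frac{d^\pi_{kt}}{n-k}.
\end{equation}

\emph{The estimate.} Now fix $\pi$ and let $S$ be random. The vector $Y^\pi_t$ depends only on $z_{\pi(1)},\dots,z_{\pi(t)}$, and by (a) it has mean zero in the last of these. So $(Y^\pi_t)_t$ is a martingale difference sequence. For fixed $t$, the vector $d^\pi_{kt}$ depends only on $z_{\pi(t)},z_{\pi(1)},\dots,z_{\pi(k)}$, and by (b) it has mean zero in the last of these. So $(d^\pi_{kt})_{k<t}$ is also a martingale difference sequence, bounded by $b$. Applying Lemma~\ref{lem:mart} twice,
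\[
\Big\|\sum_tY^\pi_t\Big\|_{L_p}^2\le(p-1)\sum_t\|Y^\pi_t\|_{L_p}^2\le(p-1)^2\sum_{1\le k<t\le n}\frac{b^2}{(n-k)^2}=(p-1)^2b^2\sum_{m=1}^{n-1}\frac1m .
\]
The last sum is at most $\log_2n$, because $1/m\le\log_2(1+1/m)$. The triangle inequality for the average in \eqref{eq:identity} finishes the proof.
\end{proof}

\subsection{Proofs of Subsection \ref{sec:grad}}

From here on, $\cH$ is the space of square-integrable $\R^d$-valued functions of the seed, with $\|v\|^2=\E_A\|v\|_2^2$. For a deterministic algorithm it is simply $\R^d$.

\begin{proof}[Proof of Theorem \ref{thm:grad}]
Put $g(S,z)=\nabla f(A(S);z)\in\cH$ and $\phi(S,z)=g(S,z)-\E_Zg(S,Z)$. The left side of \eqref{eq:main} is $\|\frac1n\sum_i\phi(S,z_i)\|$. It is always at most $M+\sqrt{V(S)}$, which settles $n=1$. Let $n\ge2$.

Lemma~\ref{lem:key} applies with $b=2\beta$. Take $p=L+1\ge2$. By Markov's inequality for the $p$-th moment, outside an event of probability at most $e^{-L}$,
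\begin{equation}\label{eq:one}
\Big\|\frac1n\sum_i\big(\phi(S,z_i)-\phi_\emptyset(z_i)\big)\Big\|\le2e(L+1)\beta\sqrt{\log_2n}.
\end{equation}

The vectors $\phi_\emptyset(z_i)$ are independent, centered and bounded by $2M$. Their second moment is at most $\sigma^2:=\E_Z\|\E_Sg(S,Z)\|^2$. By Lemma~\ref{lem:bern}, outside an event of probability at most $2e^{-L}$,
\begin{equation}\label{eq:two}
\Big\|\frac1n\sum_i\phi_\emptyset(z_i)\Big\|\le\sigma\sqrt{\frac{2L}n}+\frac{ML}n .
\end{equation}

Finally, $\sqrt{V(S)}$ is the norm of $g(S,\cdot)$ in $L_2(\rho;\cH)$. Its mean is therefore at least $\sigma$, by Jensen's inequality, and replacing one example changes it by at most $\beta$. By Lemma~\ref{lem:mcd}, outside an event of probability at most $e^{-L}$,
\begin{equation}\label{eq:three}
\sigma\sqrt{\frac{2L}n}\le\sqrt{\frac{2V(S)L}n}+\beta L .
\end{equation}

The three bounds hold together with probability at least $1-4e^{-L}\ge1-\delta$. They give \eqref{eq:main}, since $2e(L+1)+L\le10L$ for $L\ge\log6$.
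\end{proof}

\subsection{Proofs of Subsection \ref{sec:risk}}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Write $R=\E_AF(A(S))-F^*$, $G=\|\nabla F(A(S))\|$ and $V=V(S)$. A gradient step with step size $1/\gamma$ lowers $f(\cdot;z)$ by at least $\|\nabla f(\w;z)\|_2^2/(2\gamma)$. As $f\ge0$, this gives the self-bounding inequality $\|\nabla f(\w;z)\|_2^2\le2\gamma f(\w;z)$. Together with the PL condition and Jensen's inequality, it yields
\[
2\mu R\le G^2\le V\le2\gamma(R+F^*).
\]
If $R\le F^*$, then $V\le4\gamma F^*$. If $R>F^*$, then $2\mu R\le V\le4\gamma R$, so $\mu\le2\gamma$. The hypothesis on $n$ then reads $n\ge16\gamma L/\mu$, and hence $2VL/n\le\mu R/2\le G^2/4$. In both cases,
\begin{equation}\label{eq:absorb}
\sqrt{\frac{2VL}n}\le\frac G2+\sqrt{\frac{8\gamma F^*L}n}.
\end{equation}
On the event of Theorem~\ref{thm:grad}, the triangle inequality and \eqref{eq:absorb} give
\[
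\frac G2\le\|\nabla F_S(A(S))\|+\sqrt{\frac{8\gamma F^*L}n}+\frac{ML}n+10\,\beta L\sqrt{\log_2n}.
\]
Square this, apply the Cauchy--Schwarz inequality to the four terms, and use $R\le G^2/(2\mu)$.
\end{proof}

\begin{remark}\label{rem:domain}
The proof in \cite{ZLYL} quotes two facts from unconstrained optimization about the minimizer $\w^*$ nearest to $A(S)$:
\[
\E_Z\|\nabla f(\w^*;Z)\|_2^2\le4\gamma F^*,\qquad\mu\|A(S)-\w^*\|_2\le\|\nabla F(A(S))\|_2 .
\]
Our argument also covers every setting in which these hold, even if $f$ is smooth only on $\cW$. They give $\sqrt V\le(\gamma/\mu)G+\sqrt{4\gamma F^*}$, and so \eqref{eq:absorb} holds for $n\ge32\gamma^2L/\mu^2$.

Some condition beyond nonnegativity on $\cW$ is necessary. Take $r=n^{-1/4}$, $\cW=[-r,r]$ and $f(w;z)=w^2/2-zw+r$, with $z$ a uniform sign. Empirical risk minimization has $\beta=2/n$, zero empirical gradient with probability tending to one, and excess risk of order $1/n$. The bound would claim $O(n^{-5/4})$.
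\end{remark}

\end{document}
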